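# Targeted Inferential Attacks on Social Learning with Many Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an inferential attack, some agents of a social learning network update their beliefs with fake likelihood functions. With two hypotheses, one informative adversary is known to be able to reverse the network's decision without knowing the true state. We study any number $H$ of hypotheses and a stronger goal: for each possible true state, the adversaries prescribe which wrong hypothesis the network must adopt. We prove that all prescriptions can be enforced exactly when the adversaries' likelihood vectors are linearly independent. For one-to-one prescriptions, distinct likelihood vectors are always enough if and only if $H$ is at most the number of joint signal values of the adversaries. Beyond this threshold, the outcome depends on the number $d$ of free parameters of their signal distributions. If $d=1$, such prescriptions cannot be enforced. If $d\ge2$, they can be enforced for almost every model, and the smallest possible distortion has order $H^{2/(d-1)}$. Random models attain this order up to a factor $\log H$, which cannot be removed in general.

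## 1. Introduction and related work

In non-Bayesian *social learning*, agents on a graph infer an unknown state by combining private signals with the beliefs of their neighbors. Under the log-linear rule, beliefs concentrate on the hypothesis that best fits the data according to the likelihoods in use [3, 4]. This remains so when the likelihoods are wrong, or are themselves shared among the agents [5]. An agent that falsifies its likelihoods can therefore affect what everyone learns.

Much of the work on malicious agents concerns defense, through Byzantine-resilient rules [6, 7] or detection [8]. Belief control over weakly connected graphs was studied in [9]. The closest work to ours is that of Ntemos, Bordignon, Vlaski and Sayed [1]. For *two* hypotheses, they construct fake likelihoods that mislead a strongly connected network under either state, provided that one adversary is informative and that the fake probabilities may be small enough [1, Theorem 2]. Their extended paper [2], also binary, gives an explicit sufficient bound on these probabilities and shows that uninformative adversaries cannot succeed.

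With two hypotheses, rejecting the truth determines the outcome. With more, the adversaries may wish to choose the outcome as a function of the unknown state. This raises three questions. First, when can they enforce every such function? Second, when is it enough that they can tell the states apart, as it is in the binary case? Third, how does the necessary distortion grow with the number of hypotheses?

Theorem 2 answers the first two questions exactly, and recovers the existence result of [1] when $H=2$. Theorem 3 gives the exponent in the third. Both rest on a geometric criterion, Theorem 1. It resembles the description of elicitable properties by power diagrams [10, 11], with one additional constraint: because fake likelihoods sum to one, the region in which a hypothesis wins must reach a vertex of the space of signal distributions. This constraint produces both the threshold and the exponent.

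The proofs borrow assignment duality [12], Minty's parametrization of monotone maps [13], and the representation of scoring rules by convex functions [14].

## 2. System Model

We use the model of [1] with a finite set $\Theta$ of $H\ge2$ hypotheses. The agents form two nonempty sets, the normal agents $\mathcal N^n$ and the $K$ adversaries $\mathcal N^m$. Agent $k$ observes signals $\boldsymbol\zeta_{k,i}$ in a finite set $\mathcal Z_k$, with $|\mathcal Z_k|\ge2$. The signals are i.i.d. over time $i$, with probability mass function (PMF) $L_k(\theta^\star)=L_k(\cdot|\theta^\star)$. No agent knows the true state $\theta^\star$. The belief of agent $k$ at time $i$ is $\boldsymbol\mu_{k,i}$.

**Assumption 1 (Finite divergences).** $D_{KL}(L_k(\theta)\|L_k(\eta))<\infty$ for all $k$ and all $\theta,\eta\in\Theta$. Equivalently, the PMFs of each agent have a common support.

**Assumption 2 (Positive priors).** $\mu_{k,0}(\theta)>0$ for all $k$ and $\theta$.

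We stack the adversaries' true PMFs into vectors
$$p_\theta=(L_k(\theta))_{k\in\mathcal N^m}\in\mathcal P=\prod_{k\in\mathcal N^m}\Delta(\mathcal Z_k),$$
where $\Delta(\mathcal Z_k)$ is the probability simplex. The dimension of the polytope $\mathcal P$ and its number of vertices are
$$d=\sum_{k\in\mathcal N^m}(|\mathcal Z_k|-1),\qquad V=\prod_{k\in\mathcal N^m}|\mathcal Z_k|.$$
We call $(p_\theta)_{\theta\in\Theta}$ the *model* of the adversaries. It is *identifying* if the $p_\theta$ are distinct. An adversary is *uninformative* if its true PMF does not depend on $\theta$.

## 3. Social Learning with Adversaries

Normal agents perform the updates
$$\boldsymbol\psi_{k,i}(\theta)\propto L_k(\boldsymbol\zeta_{k,i}|\theta)\,\boldsymbol\mu_{k,i-1}(\theta),\qquad \boldsymbol\mu_{k,i}(\theta)\propto\prod_\ell\boldsymbol\psi_{\ell,i}(\theta)^{a_{\ell k}},\tag{1}$$
where $A=[a_{\ell k}]$ is nonnegative and its columns sum to one. Adversaries follow (1) with fake PMFs $\widehat L_k(\cdot|\theta)$ in place of $L_k(\cdot|\theta)$. These are chosen jointly, before any signal is observed.

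**Assumption 3 (Connectivity).** The graph of $A$ is strongly connected and has a self-loop.

**Assumption 4 (Likelihood floor).** All fake probabilities are at least $\epsilon$, where $0<\epsilon<1/\max_{k\in\mathcal N^m}|\mathcal Z_k|$.

Let $u$ be the Perron eigenvector of $A$, normalized to sum to one. Its entries are the *centralities*. Define the *network divergences* and the *losses*
$$S(\theta,\eta)=\sum_{k\in\mathcal N^n}u_kD_{KL}(L_k(\theta)\|L_k(\eta)),$$
$$J(\theta,\eta)=S(\theta,\eta)-\sum_{k\in\mathcal N^m}u_k\sum_\zeta L_k(\zeta|\theta)\log\widehat L_k(\zeta|\eta).$$
The following fact is standard [1, 3, 4]. All proofs are in the appendices.

**Lemma 1 (Limiting beliefs).** *Let $\theta^\star=\theta$. If $\eta$ is the unique minimizer of $J(\theta,\cdot)$, then $\boldsymbol\mu_{k,i}(\eta)\to1$ almost surely (a.s.) for every $k$. Conversely, this convergence implies that $\eta$ is a minimizer.*

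A *target map* is a map $\sigma:\Theta\to\Theta$ without fixed points. If it is one-to-one, we call it a *target permutation*. Fake PMFs *induce* $\sigma$ if, for every $\theta^\star$, all beliefs concentrate a.s. on $\sigma(\theta^\star)$.

Fix $A$ and the adversaries' model. We call $\sigma$ *enforceable* if, for every choice of alphabets and PMFs of the normal agents, some fake PMFs induce $\sigma$ with some floor $\epsilon$. For $H=2$, this is the guarantee of [1, Theorem 2].

We measure distortion by $\log(1/\epsilon)$. For given normal agents, take the infimum of $\log(1/\epsilon)$ over all attacks that induce $\sigma$. Let $\Lambda_\sigma(S)$ be the supremum of this quantity over all choices of normal agents whose network divergences are at most $S$.

A *penalty table* consists of numbers $c_k(\zeta|\eta)\in[0,1]$ such that $\min_\zeta c_k(\zeta|\eta)=0$ for each adversary $k$ and each $\eta$. Set
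$$c_\eta(p)=\sum_{k\in\mathcal N^m}u_k\sum_\zeta p_k(\zeta)c_k(\zeta|\eta),\qquad p\in\mathcal P,$$
$$\gamma(\sigma)=\max_{c}\ \min_{\theta,\ \eta\ne\sigma(\theta)}\big[c_\eta(p_\theta)-c_{\sigma(\theta)}(p_\theta)\big]\in[0,1].\tag{2}$$
The maximum exists by compactness. An affine function on $\mathcal P$ is *anchored* if its minimum over $\mathcal P$ is zero. It then vanishes at a vertex.

**Theorem 1 (Criterion for targeted attacks).** *For a target map $\sigma$, the following are equivalent:*

1. *$\sigma$ is enforceable.*
2. *$\gamma(\sigma)>0$.*
3. *There are anchored functions $g_\eta$, $\eta\in\Theta$, with $g_{\sigma(\theta)}(p_\theta)<g_\eta(p_\theta)$ for all $\theta$ and all $\eta\ne\sigma(\theta)$.*

*In that case, for all $S\ge1$,*
$$\frac{S-C\log(HS)}{\gamma(\sigma)}\le\Lambda_\sigma(S)\le\frac{S+C}{\gamma(\sigma)},\tag{3}$$
*where $C$ depends only on the adversaries' alphabets and centralities.*

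The attack behind the upper bound is
$$\widehat L_k(\zeta|\eta)\propto e^{-t\,c_k(\zeta|\eta)},\tag{4}$$
with $t$ large. By (3), $1/\gamma(\sigma)$ is the distortion needed per unit of network divergence.

### 3.1. Attack strategies with prescribed targets

We now determine when the criterion can be met.

**Theorem 2 (Exact thresholds for targeted attacks).**

1. *All target maps are enforceable if and only if the vectors $p_\theta$ are linearly independent.*
2. *If $H\le V$, a target permutation is enforceable if and only if the model is identifying. If $H>V$, there is an identifying model with full support for which no target permutation is enforceable.*
3. *If $d=1$ and $H>2$, no target permutation is enforceable for any model. If $d\ge2$, then for every $H$ and Lebesgue-almost every model, all target permutations are enforceable.*
4. *If the model is identifying and some adversary is uninformative, all target permutations are enforceable, whatever the value of $H$.*

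When $H=2$, the conditions in parts 1 and 2 both say that some adversary is informative. The single condition of [1, 2] thus splits into two for larger $H$. Linear independence requires $H\le d+1$, whereas $V$ grows exponentially with the number of adversaries.

The reason for the threshold $V$ is as follows. If a hypothesis has the smallest penalty at a point of $\mathcal P$, it keeps the smallest penalty along the segment from that point to its anchoring vertex. A state with a different target on this segment blocks the vertex. With $V+1$ states, all vertices can be blocked for one of them. With at most $V$ states, an optimal assignment of vertices to states avoids every conflict.

Part 4 shows that uninformative adversaries, which cannot succeed on their own [2, Lemma 1], are useful as accomplices. They supply penalties that do not depend on the state.

### 3.2. Attack strategies with many hypotheses

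By relabeling the penalty table, $\gamma(\sigma)$ has the same value $\gamma_*$ for all permutations. We call $\rho=1/\gamma_*\in[1,\infty]$ the *price* of the model.

**Theorem 3 (Price of many hypotheses).** *Fix the adversaries' alphabets and centralities, with $d\ge2$. The constants $C,c>0$ below do not depend on $H$.*

1. *Every model satisfies $\rho\ge\frac1{2Kd}(H/V)^{2/(d-1)}$.*
2. *For every $H$, some model with full support satisfies $\rho\le CH^{2/(d-1)}$.*
3. *If the $p_\theta$ are drawn independently from a fixed bounded density on $\mathcal P$, then $\rho\le CH^{2/(d-1)}\log H$ with probability tending to one as $H\to\infty$.*
4. *For one adversary with three signals, and $p_\theta$ independent and uniform on $\mathcal P$, we have $cH^2\log H\le\rho\le CH^2\log H$ with probability tending to one.*

The exponent involves $d-1$ because hypotheses that share a vertex can be separated only by their directions from that vertex. Normalization of the fake PMFs therefore costs one dimension.

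For part 2, a quadratic scoring rule on a grid is enough. Its margin is governed by the squared distance between the closest two directions, which is much too small for random models. For part 3 we add a localized cone to the scoring function at each point, steeper where the nearest neighbor is closer, and show that few cones overlap.

## 4. Examples

Let one adversary observe a bit that equals $1$ with probability $1/4$, $1/2$, $3/4$ under $\theta_1,\theta_2,\theta_3$, respectively. It can identify the state. Yet, by Theorem 2, it cannot enforce the cycle $\theta_1\mapsto\theta_2\mapsto\theta_3\mapsto\theta_1$, however small $\epsilon$ is.

Now add a second adversary that observes a fair coin, and let both have centrality $u_0$. Take $c_1(0|\theta_1)=c_1(1|\theta_2)=1$ and $c_2(1|\theta_3)=3/4$, with all other penalties zero. The values $c_\eta(p_\theta)/u_0$ are:

| true state | $\eta=\theta_1$ | $\eta=\theta_2$ | $\eta=\theta_3$ |
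|---|---|---|---|
| $\theta_1$ | 3/4 | **1/4** | 3/8 |
| $\theta_2$ | 1/2 | 1/2 | **3/8** |
| $\theta_3$ | **1/4** | 3/4 | 3/8 |

The margin is $u_0/8$. By the estimate in Appendix A, attack (4) with $t>8S/u_0+16\log2$ induces the cycle whenever the network divergences are at most $S$.

Next, consider four adversaries with binary signals, as in the simulations of [1]. Here $d=4$ and $V=16$. For almost every model, they can enforce all target maps on up to five hypotheses. For every identifying model, they can enforce all target permutations on up to sixteen. For large $H$, their least possible price has order $H^{2/3}$.

## 5. Conclusions

We extended the binary attack theorem of [1] to prescribed outcomes over any finite set of hypotheses, with exact thresholds and the optimal growth rate of the distortion. The impossibility results and lower bounds concern the worst normal subnetwork, and a particular one may be easier to attack. For random models with $d\ge3$, our bounds on the price differ by a factor $\log H$, and the exact order remains open.

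## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Fix $\eta,\eta'$. Let $\boldsymbol\lambda_i$ collect the values $\log(\boldsymbol\mu_{k,i}(\eta)/\boldsymbol\mu_{k,i}(\eta'))$. Let $\boldsymbol\xi_i$ collect the corresponding log-likelihood ratios used by the agents, which are a.s. bounded. By (1), $\boldsymbol\lambda_i=A^{\mathsf T}(\boldsymbol\lambda_{i-1}+\boldsymbol\xi_i)$. Since $(A^{\mathsf T})^j\to\mathbf 1u^{\mathsf T}$ geometrically, $\boldsymbol\lambda_{k,i}=\sum_{j\le i}u^{\mathsf T}\boldsymbol\xi_j+O(1)$. The strong law gives $\boldsymbol\lambda_{k,i}/i\to J(\theta,\eta')-J(\theta,\eta)$ a.s., and both claims follow. ∎

**Proof of Theorem 1.** Put $B=\sum_{k\in\mathcal N^m}u_k\log|\mathcal Z_k|$ and $Z=\max_{k\in\mathcal N^m}|\mathcal Z_k|$.

*Equivalence of 2 and 3.* Each $c_\eta$ is anchored, so 2 implies 3. Conversely, an anchored function can be written as $\sum_k\langle p_k,h_k\rangle$ with $\sum_k\min_\zeta h_k(\zeta)=0$. Subtracting from each $h_k$ its minimum leaves the function unchanged. Dividing $h_k$ by $u_k$, and scaling all the functions by one small constant, gives a penalty table with positive margin.

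*The attack.* Suppose $\gamma(\sigma)>0$, and use (4) with an optimal table. The normalizing constants lie in $[1,|\mathcal Z_k|]$. Hence $\epsilon=e^{-t}/Z$ is a valid floor, and
$$J(\theta,\eta)=S(\theta,\eta)+t\,c_\eta(p_\theta)+b_\eta,\qquad 0\le b_\eta\le B.\tag{5}$$
If the network divergences are at most $S$ and $t\gamma(\sigma)>S+B$, then $\sigma(\theta)$ is the unique minimizer of $J(\theta,\cdot)$. So 2 implies 1. Since $\gamma(\sigma)\le1$, the upper bound in (3) holds for any $C\ge B+\log Z$.

*A bound for all attacks.* Suppose some fake PMFs with floor $\epsilon$ induce $\sigma$. Set $t=\log(1/\epsilon)$ and
$$c_k(\zeta|\eta)=\frac1t\log\frac{\max_{\zeta'}\widehat L_k(\zeta'|\eta)}{\widehat L_k(\zeta|\eta)}.$$
This is a penalty table, and (5) holds because each maximum lies in $[1/|\mathcal Z_k|,1]$. By Lemma 1 and (2),
$$\gamma(\sigma)\log(1/\epsilon)\ge\min_{\theta,\ \eta\ne\sigma(\theta)}\big[S(\theta,\sigma(\theta))-S(\theta,\eta)\big]-B.\tag{6}$$

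*A hard normal subnetwork.* The lower bound in (3) is trivial unless $S>C\log(HS)$, so assume this. Let $U=\sum_{k\in\mathcal N^n}u_k$ and $T=2S/U-4$. If $C$ is large enough, then $T\ge2$ and $\log(HT)\le T/2$. Put $a=1/(HT)$ and $b=e^{-T}$, so that $b\le a\le1/4$.

Let each normal agent observe $H$ independent bits indexed by $\tau\in\Theta$. Bit $\tau$ has mean $1/2$ under $\tau$, mean $b$ under $\sigma(\tau)$, and mean $a$ under all other states. The Bernoulli divergence $\mathrm{kl}$ satisfies
$$T/2-1\le\mathrm{kl}(\tfrac12\|b)\le T/2,\qquad \mathrm{kl}(\tfrac12\|a)\le\log(HT),\qquad \mathrm{kl}(\cdot\|\tfrac12)\le1,$$
$$\mathrm{kl}(a\|b)\le aT=1/H,\qquad \mathrm{kl}(b\|a)\le2a\le1/H.$$
Consider the divergence from $\theta$ to $\eta\ne\theta$. Bit $\theta$ contributes $\mathrm{kl}(\frac12\|b)$ if $\eta=\sigma(\theta)$, and $\mathrm{kl}(\frac12\|a)$ otherwise. Bit $\eta$ contributes at most $1$, and each other bit at most $1/H$. Therefore
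$$S-3\le S(\theta,\sigma(\theta))\le S,$$
$$S(\theta,\eta)\le U(\log(HT)+2)\le S\qquad(\eta\ne\sigma(\theta)).$$
By (6), every attack that induces $\sigma$ on this network satisfies
$$\gamma(\sigma)\log(1/\epsilon)\ge S-5-\log(HT)-B\ge S-C\log(HS)>0,$$
again for $C$ large enough. This proves the lower bound in (3). Taking $S$ large also shows that 1 implies 2. ∎

## Appendix B. Coordinates at a vertex

Formula (2) and the equivalence of statements 2 and 3 in Theorem 1 remain valid for maps with fixed points. When treating permutations, we therefore relabel the functions so that $c_\theta$, or $g_\theta$, must be the strict minimum at $p_\theta$. Below, $\|\cdot\|$ is the Euclidean norm and $m=d-1$.

A vertex $v$ of $\mathcal P$ selects one signal $v_k$ for each adversary. The map
$$x^v(p)=(p_k(\zeta))_{k\in\mathcal N^m,\ \zeta\ne v_k}\in[0,1]^d$$
is affine and injective, and it vanishes only at $v$. For $p\ne v$, write $x^v(p)=rz$, where $r\in(0,K]$ is the sum of the coordinates. Let $y$ consist of the first $m$ coordinates of $z$. It lies in the simplex $D=\{y\ge0:\sum_jy_j\le1\}$, whose diameter is at most $\sqrt2$. The change of variables $(r,y)\mapsto x^v$ has Jacobian $r^m$. A subscript $\theta$ denotes evaluation at $p_\theta$.

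**Lemma 2 (Hypotheses sharing a vertex).** *Suppose $\gamma_*>0$, and take an optimal table. If $\theta\ne\eta$ and $c_\theta(v)=c_\eta(v)=0$, then $c_\theta=\langle a_\theta,x^v\rangle$ and $c_\eta=\langle a_\eta,x^v\rangle$ for some $a_\theta,a_\eta\in[0,1]^d$, and*
$$\langle a_\eta-a_\theta,z_\theta-z_\eta\rangle\ge2\gamma_*/K.\tag{7}$$

*Proof.* The representation holds because the penalties of the signals $v_k$ vanish. We have $\langle a_\eta-a_\theta,x^v(p_\theta)\rangle\ge\gamma_*$. Thus $p_\theta\ne v$ and $\langle a_\eta-a_\theta,z_\theta\rangle\ge\gamma_*/K$. Exchange $\theta$ and $\eta$, and add the two inequalities. ∎

**Lemma 3 (From scores to penalties).** *Let $d\ge2$, and let $v$ be a vertex different from all $p_\theta$. Suppose affine functions $\ell_\eta$ map $D$ into a common interval of length $W>0$, and*
$$r_\theta[\ell_\theta(y_\theta)-\ell_\eta(y_\theta)]\ge\beta\qquad(\eta\ne\theta).$$
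*Then $\gamma_*\ge u_{\min}\beta/W$, where $u_{\min}=\min_{k\in\mathcal N^m}u_k$.*

*Proof.* Let $M$ be the upper end of the interval. The function $r(M-\ell_\eta(y))$ is linear in $x^v$. Its coefficients are the values of $M-\ell_\eta$ at the vertices of $D$, so they lie in $[0,W]$. Let $c_k(\zeta|\eta)$ be the coefficient of $p_k(\zeta)$ multiplied by $u_{\min}/(u_kW)$, and let $c_k(v_k|\eta)=0$. This table has the stated margin. ∎

The quadratic scores $\ell_\eta(y)=\|y\|^2-\|y-y_\eta\|^2$ are affine and take values in $[-2,1]$ on $D$. They give
$$\gamma_*\ge\frac{u_{\min}}3\min_{\theta\ne\eta}r_\theta\|y_\theta-y_\eta\|^2.\tag{8}$$

## Appendix C. Proof of Theorem 2

If the model is identifying, no $p_\theta$ is a vertex. Otherwise, Assumption 1 would force all the $p_\theta$ to equal that vertex.

**Part 1.** Suppose the $p_\theta$ are linearly independent. For $\eta\in\sigma(\Theta)$, choose a linear function $\lambda_\eta$ that equals $1$ at $p_\theta$ if $\sigma(\theta)=\eta$, and $0$ otherwise. Then
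$$g_\eta=1-\lambda_\eta/\max_{\mathcal P}\lambda_\eta$$
is anchored. It is smaller than $1$ at the states with target $\eta$, and equals $1$ at the others. For $\eta\notin\sigma(\Theta)$, take the coordinate sum of any $x^v$, scaled to be at least $1$ at every $p_\theta$. By Theorem 1, $\sigma$ is enforceable.

Conversely, suppose $\sum_\theta\alpha_\theta p_\theta=0$ with $\alpha\ne0$. Summing coordinates gives $\sum_\theta\alpha_\theta=0$, so $E=\{\theta:\alpha_\theta>0\}$ is a nonempty proper subset of $\Theta$. Choose $\eta_1\notin E$ and $\eta_2\in E$. Let $\sigma$ equal $\eta_1$ on $E$ and $\eta_2$ elsewhere. This is a target map. If it were enforceable, $h=g_{\eta_2}-g_{\eta_1}$ would be positive at $p_\theta$ for $\theta\in E$ and negative otherwise. Then $\sum_\theta\alpha_\theta h(p_\theta)>0$. But this sum is zero because $h$ is affine.

**Part 2, $H\le V$.** Equal points have the same strict minimizer, so the model must be identifying. Assume that it is.

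For a vertex $v$, put $f_v(p)=2\langle\mathbf 1,x^v(p)\rangle-\|x^v(p)\|$, which is positive for $p\ne v$. Choose $H$ distinct vertices. Assign them bijectively to the states, $\theta\mapsto v(\theta)$, so as to minimize $\sum_\theta\log f_{v(\theta)}(p_\theta)$.

We use assignment duality [12] in the following form. If the identity is a minimum-cost assignment for a real square matrix $M$, there are numbers $\omega_\eta$ such that $M_{\theta\theta}+\omega_\theta\le M_{\theta\eta}+\omega_\eta$ for all $\theta,\eta$. Applied to $M_{\theta\eta}=\log f_{v(\eta)}(p_\theta)$, it gives weights $w_\eta>0$ with
$$h_\theta:=w_\theta f_{v(\theta)}(p_\theta)\le w_\eta f_{v(\eta)}(p_\theta)\qquad\text{for all }\theta,\eta.$$
Define
$$g_\eta(p)=w_\eta\Big\langle 2\cdot\mathbf 1-\frac{x^{v(\eta)}(p_\eta)}{\|x^{v(\eta)}(p_\eta)\|},\ x^{v(\eta)}(p)\Big\rangle.$$
Its coefficients are positive, so $g_\eta$ is anchored and vanishes only at $v(\eta)$. By the Cauchy–Schwarz inequality,
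$$g_\eta(p_\theta)\ge w_\eta f_{v(\eta)}(p_\theta)\ge h_\theta=g_\theta(p_\theta)>0.\tag{9}$$

It remains to break ties. Suppose $g_\eta(p_\theta)=h_\theta$ with $\eta\ne\theta$. Equality in Cauchy–Schwarz gives $p_\theta=tp_\eta+(1-t)v(\eta)$ for some $t>0$, and $t\neq1$ since $p_\theta\neq p_\eta$. In particular, $h_\theta=th_\eta$. If $t<1$, then (9) and $v(\eta)\ne v(\theta)$ give
$$h_\theta=t\,g_\theta(p_\eta)+(1-t)g_\theta(v(\eta))>th_\eta,$$
a contradiction. Hence every tie has $h_\theta>h_\eta$.

Replace each $g_\eta$ by $h_\eta^{-\delta}g_\eta$, with $\delta>0$. Every tie at $p_\theta$ is now resolved in favor of $\theta$. For small $\delta$, the inequalities that were strict remain strict. Theorem 1 applies.

**Part 2, $H>V$.** Take an interior point $p_{\theta_0}$. For each vertex $v$, place another state at $q_v=(p_{\theta_0}+v)/2$. Place any remaining states at further distinct interior points. Suppose an anchored $g_{\theta_0}$ is the strict minimum at $p_{\theta_0}$, and let $v$ be a vertex where it vanishes. For $\eta\ne\theta_0$,
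$$g_{\theta_0}(q_v)=\tfrac12g_{\theta_0}(p_{\theta_0})<\tfrac12g_\eta(p_{\theta_0})\le g_\eta(q_v).$$
Two states therefore have the same minimizer, which rules out every permutation.

**Part 3.** If $d=1$, then $V=2$ and $z=1$ identically. For $H>2$, two of the functions $c_\theta$ vanish at the same vertex, so (7) rules out $\gamma_*>0$. If $d\ge2$, fix a vertex. For almost every model, the $r_\theta$ are positive and the $y_\theta$ are distinct, so $\gamma_*>0$ by (8).

**Part 4.** There are at least two adversaries, so $d\ge2$. Let $k$ be uninformative, and choose a vertex $v$ such that the signal $v_k$ has probability less than one. Some coordinate of $x^v(p_\theta)$ is then positive and independent of $\theta$. Two of these vectors can thus be proportional only if they are equal. The $y_\theta$ are therefore distinct, and (8) applies. ∎

## Appendix D. Proof of Theorem 3

Constants $C,c$ may change from line to line. We write "w.h.p." for "with probability tending to one".

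**Part 1.** Since $\rho\ge1$, we may assume $H>V$, and also $\gamma_*>0$. In an optimal table, some $n\ge H/V>1$ of the functions $c_\theta$ vanish at a common vertex. For these states, let $\xi_\theta$ be the orthogonal projection of $z_\theta-a_\theta$ onto $\mathbf 1^\perp$, following [13]. These points lie in an $m$-dimensional ball of radius $\sqrt d$.

Since $z_\theta-z_\eta\in\mathbf 1^\perp$, the inequality $\|a+b\|^2\ge4\langle a,b\rangle$ and (7) give
$$\|\xi_\theta-\xi_\eta\|\ge\delta:=\sqrt{8\gamma_*/K}.$$
In particular, $\delta\le2\sqrt d$. Comparing volumes, $n\le(1+2\sqrt d/\delta)^m\le(4\sqrt d/\delta)^m$. Thus $\gamma_*\le2Kd\,n^{-2/m}$.

**Part 2.** Fix a vertex. Choose $H$ grid points $y_\theta$ in the interior of $D$ with spacing at least $cH^{-1/m}$, and set $r_\theta=1/2$. These coordinates define interior points of $\mathcal P$. Apply (8).

**Part 3.** Fix a vertex. The pairs $(r_\theta,y_\theta)$ are independent, with density at most $Cr^m$ on $(0,K]\times D$. In particular, $y_\theta$ has a bounded density and $\mathbb E\,r_\theta^{-m}\le C$. Set
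$$\beta=H^{-2/m},\qquad \delta_\theta=\min_{\eta\ne\theta}\|y_\theta-y_\eta\|,\qquad R_\theta=\frac{\beta}{r_\theta\delta_\theta}.$$
Let $\mathcal B_\theta$ be the closed ball with center $y_\theta$ and radius $R_\theta$. Let $N$ be the largest number of these balls that contain a common point of $\Omega=\{\|y\|<2\}$, and put
$$G=2N+1+\sum_{\theta:R_\theta>1}R_\theta.$$
We show that $\gamma_*\ge u_{\min}\beta/(6G)$, and then that $G\le C\log H$ w.h.p.

*Step 1: the scores.* Define
$$\varphi_\theta(y)=-\tfrac12\big(\max\{R_\theta-\|y-y_\theta\|,0\}\big)^2,\qquad F(y)=\tfrac{N+1}2\|y\|^2+\sum_\theta\varphi_\theta(y).$$
With $t=\|y-y_\theta\|$,
$$\tfrac12t^2+\varphi_\theta(y)-\varphi_\theta(y_\theta)=\begin{cases}R_\theta t,&t\le R_\theta,\\ (t^2+R_\theta^2)/2,&t\ge R_\theta.\end{cases}\tag{10}$$
The right side is convex and increasing in $t$, and is at least $R_\theta t$. Hence $\frac12\|y\|^2+\varphi_\theta(y)$ is convex.

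In a small neighborhood of any point of $\Omega$, at most $N$ of the $\varphi_\theta$ are nonzero. Therefore $F_\eta(y)=\frac N2\|y\|^2+\sum_{\theta\ne\eta}\varphi_\theta(y)$ is locally convex, and so convex, on $\Omega$. Let $s_\eta$ be $y_\eta$ plus a subgradient of $F_\eta$ at $y_\eta$. By (10),
$$F(y)\ge F(y_\eta)+\langle s_\eta,y-y_\eta\rangle+R_\eta\|y-y_\eta\|,\qquad y\in\Omega.\tag{11}$$
Thus $\|s_\eta\|$ is at most the local Lipschitz constant of $F$ at $y_\eta$. Since $\varphi_\theta$ is $R_\theta$-Lipschitz and vanishes outside $\mathcal B_\theta$,
$$\|s_\eta\|\le N+1+\sum_{\theta:y_\eta\in\mathcal B_\theta}R_\theta\le G.$$
Also $R_\eta\le G$. Now take
$$\ell_\eta(y)=F(y_\eta)+\langle s_\eta,y-y_\eta\rangle+R_\eta\delta_\eta.$$
For $\theta\ne\eta$, (11) gives $\ell_\eta(y_\theta)\le F(y_\theta)$, whereas $\ell_\theta(y_\theta)=F(y_\theta)+\beta/r_\theta$.

By (11), the numbers $F(y_\eta)$ differ by at most $\sqrt2G$. On $D$, the second term of $\ell_\eta$ lies in $[-\sqrt2G,\sqrt2G]$, and the third lies in $[0,\sqrt2G]$. Lemma 3 therefore applies with $W=6G$.

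*Step 2: large radii.* Condition on $(r_\theta,y_\theta)$ and take a union bound over its possible neighbors. For $t>0$,
$$\mathbb P(R_\theta>t)\le CH(\beta/t)^m\,\mathbb E\,r_\theta^{-m}\le CH^{-1}t^{-m}.$$
The expected number of radii above $t$ is thus at most $Ct^{-m}$. By Markov's inequality, w.h.p. no radius exceeds $\sqrt{\log H}$, and at most $\sqrt{\log H}$ radii exceed $1$. On this event, $\sum_{\theta:R_\theta>1}R_\theta\le\log H$.

*Step 3: overlap.* For $w\in\Omega$, call an ordered pair $(\theta,\eta)$ of distinct states *$w$-close* if
$$r_\theta\,\|y_\theta-y_\eta\|\,\|y_\theta-w\|\le2\beta.$$
Treat the event $\|y_\theta-w\|\le\beta$ separately, and otherwise integrate over $y_\eta$ first. The probability $q$ that a given pair is $w$-close satisfies
$$q\le C\beta^m+C\int_0^K\!\!\int_{\beta<\|y-w\|\le3}\Big(\frac{\beta}{r\|y-w\|}\Big)^mr^m\,dy\,dr\le\frac{C\log H}{H^2}.$$
Pairs with disjoint indices are independent. Hence the probability that there are $j$ disjoint $w$-close pairs is at most
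$$(H^2q)^j/j!\le(eC\log H/j)^j.$$
This is at most $H^{-3}$ for $j=\lceil C_1\log H\rceil$, with $C_1$ large enough. Fix a $\beta/(2K)$-net of $\Omega$ with $O(\beta^{-m})=O(H^2)$ points. By a union bound, w.h.p. no net point $w$ has $j$ disjoint $w$-close pairs.

Take a point of $\Omega$ that lies in $N$ balls. Every radius is at least $\beta/(2K)$, so some net point $w$ satisfies $\|y_\theta-w\|\le2R_\theta$ for all $N$ of them. Pairing each of these states with a nearest neighbor gives $N$ ordered pairs that are $w$-close.

A point is the nearest neighbor of at most $3^m$ others. Indeed, any two such others subtend an angle of at least $60^\circ$ at it, and a volume comparison allows at most $3^m$ unit vectors at mutual distance at least one. Each state therefore occurs in at most $1+3^m$ of our pairs. A greedy selection gives at least $N/(2+2\cdot3^m)$ disjoint pairs. Thus $N\le C\log H$ w.h.p., which completes part 3.

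**Part 4.** The upper bound is part 3 with $d=2$. For the lower bound, take an optimal table; $\gamma_*>0$ a.s. We first find a region, from a fixed finite list, in which all states share a vertex.

Extend the $c_\theta$ linearly to $\mathbb R^3$, and let $f=\min_\theta c_\theta$. Let $e_1,e_2,e_3$ be the standard basis. Let $\mathcal A_j$ be the set of positive vectors at which some minimizing $c_\theta$ has $c_\theta(e_j)=0$. These three cones cover the positive orthant. We claim that, for $\{i,j,l\}=\{1,2,3\}$,
$$p\in\mathcal A_i,\quad q\in\mathcal A_j,\quad \frac{q_i}{q_l}>\frac{p_i}{p_l},\quad\frac{q_j}{q_l}<\frac{p_j}{p_l}\quad\Longrightarrow\quad q\in\mathcal A_i.\tag{12}$$
Scale so that $p_l=q_l$. Then $p+se_i=q+te_j=:w$ for some $s,t>0$. All coefficients of the $c_\theta$ are nonnegative and $p\in\mathcal A_i$, so $f(w)=f(p)$. Likewise, a minimizer $c_\eta$ at $q$ with $c_\eta(e_j)=0$ remains a minimizer at $w$. Hence
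$$f(p)=c_\eta(w)\ge f(p)+s\,c_\eta(e_i).$$
So $c_\eta(e_i)=0$, which proves (12).

Up to a permutation of coordinates, $(1,1,1)\in\mathcal A_1$. By (12), the cone $O=\{q_1>q_3>q_2>0\}$ lies in $\mathcal A_1\cup\mathcal A_3$. Apply (12) again with $p=(4,1,2)\in O$:

- If $p\in\mathcal A_1$, then $O\cap\{q_1>4q_2,\ q_3<2q_2\}\subset\mathcal A_1$.
- If $p\in\mathcal A_3$, then $O\cap\{q_1<4q_2,\ q_3>2q_2\}\subset\mathcal A_3$.

Both cones are open and nonempty. Inside each of them, and each of their coordinate permutations, fix a nondegenerate rectangle of $\mathcal P$ in the $(r,y)$ coordinates of the associated vertex $e_j$. This finite list does not depend on the model or the table. The minimizer at $p_\theta$ is unique, so in one of the rectangles every state has $c_\theta(e_j)=0$.

For these states, put $b_\theta=a_\theta(1)-a_\theta(2)\in[-1,1]$. Inequality (7) reads $(b_\eta-b_\theta)(y_\theta-y_\eta)\ge2\gamma_*$. Order their coordinates as $y_{(1)}<\dots<y_{(n)}$. Summing the successive decreases of $b_\theta$ gives
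$$\rho\ge\sum_{i=1}^{n-1}\frac1{y_{(i+1)}-y_{(i)}}.\tag{13}$$

It remains to bound the right side for each fixed rectangle. The number $n$ of states in it is at least $cH$ w.h.p. Given $n$, their $y$ coordinates are independent and uniform on an interval of length $\lambda\le1$. The spacings have the joint law of $\lambda E_i/\sum_{j=0}^nE_j$, where the $E_j$ are independent standard exponential variables.

We have $\sum_jE_j\ge n/2$ w.h.p. The variables $\min\{1/E_i,\sqrt n\}$ have mean $\nu\ge(\log n)/(2e)$ and variance at most $\sqrt n\,\nu$. Chebyshev's inequality gives $\sum_{i=1}^{n-1}1/E_i\ge cn\log n$ w.h.p. The right side of (13) is therefore at least $cH^2\log H$ w.h.p., simultaneously for the finitely many rectangles. ∎

## References

[1] K. Ntemos, V. Bordignon, S. Vlaski, and A. H. Sayed, "Social learning under inferential attacks," *Proc. IEEE ICASSP*, 2021, pp. 5479–5483. arXiv:2010.13660.

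[2] K. Ntemos, V. Bordignon, S. Vlaski, and A. H. Sayed, "Deception in social learning," arXiv:2103.14729, 2021.

[3] A. Lalitha, T. Javidi, and A. D. Sarwate, "Social learning and distributed hypothesis testing," *IEEE Trans. Information Theory*, vol. 64, 2018.

[4] A. Nedić, A. Olshevsky, and C. A. Uribe, "Fast convergence rates for distributed non-Bayesian learning," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[5] P. Rodríguez Farrés and J. Cerquides, "Contagious misinterpretations: Social learning with shared interpretations," arXiv:2610.20381, 2026.

[6] L. Su and N. H. Vaidya, "Defending non-Bayesian learning against adversarial attacks," arXiv:1606.08883, 2016.

[7] A. Mitra, J. A. Richards, and S. Sundaram, "A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine-resilience," arXiv:1907.03588, 2019.

[8] V. Shumovskaia, M. Kayaalp, and A. H. Sayed, "Detection of malicious agents in social learning," arXiv:2403.12619, 2024.

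[9] H. Salami, B. Ying, and A. H. Sayed, "Belief control strategies for interactions over weakly-connected graphs," arXiv:1801.05479, 2018.

[10] N. S. Lambert and Y. Shoham, "Eliciting truthful answers to multiple-choice questions," *Proc. ACM EC*, 2009, pp. 109–118.

[11] S. Borgwardt and R. M. Frongillo, "Power diagram detection with applications to information elicitation," arXiv:1711.06207, 2017.

[12] H. W. Kuhn, "The Hungarian method for the assignment problem," *Naval Research Logistics Quarterly*, vol. 2, 1955.

[13] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, 1962.

[14] L. J. Savage, "Elicitation of personal probabilities and expectations," *Journal of the American Statistical Association*, vol. 66, pp. 783–801, 1971.
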